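\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\longthmtitle}[1]{\mbox{}\emph{(#1):}}
\newcommand{\demo}{\hfill$\bullet$}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Bz}{\mathcal{B}(\mathbf{0})}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\xis}{\bxi^{\ast}}
\newcommand{\Az}{\mathbf{A}_{\zeta}}
\newcommand{\Ws}{W^{\mathrm{s}}(\xis)}
\newcommand{\gu}{\gamma^{\mathrm{u}}}
\newcommand{\ahom}{\alpha_{\mathrm{hom}}}
\newcommand{\od}{\omega_{\mathrm{d}}}

\begin{document}

\title{\LARGE \bf Regions of Attraction of Safety Filters for Stable Planar\\ Linear Systems with an Affine Constraint: An Elementary Proof}
\author{Claude}
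\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{empty}

\begin{abstract}
We consider a control barrier function (CBF) safety filter for a controllable planar linear plant with one input, a stabilizing linear nominal controller, and one affine constraint of relative degree one that holds strictly at the origin. For a nonminimum-phase constraint, Kiss, Mestres, Bartfai, Mousavi, and Ames showed that the region of attraction of the origin is bounded by an unstable periodic orbit, a homoclinic loop, or the stable manifold of a saddle, and determined when each case occurs. Their proof draws on the bifurcation theory of piecewise linear systems. We give a self-contained proof of the full theorem that needs neither this theory nor the Poincar\'e--Bendixson theorem. It compares the speeds at which the CBF margin crosses zero. When the two modes have damping of opposite signs, one integration shows that a ratio of these speeds is monotone, and the three cases are read from its endpoint value.
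\end{abstract}

% ================================================================== I
\section{Introduction}

A controller that keeps a vehicle or an aircraft within its operating limits should also bring it back to its operating point. Safety filters built on control barrier functions (CBFs)~\cite{Ames2017} meet the first requirement by correcting a nominal input as little as possible. They may fail the second, because the correction can create new equilibria and unbounded trajectories~\cite{Reis2021,Mestres2026}.

For stable planar linear loops with an affine constraint, Kiss et al.~\cite{Kiss2026} determined which states return to the origin. If the zero of the constraint is not positive, a short Lyapunov argument shows that all of them do~\cite[Thm.~1]{Kiss2026}, and we do not revisit that case. Their main result~\cite[Thm.~2]{Kiss2026} classifies the region of attraction when the zero is positive. Its proof takes the existence, uniqueness, and stability of closed orbits from~\cite{Freire1998,Ponce2022}, takes the behavior of the remaining trajectories from~\cite{LlibreTeruel2014}, and joins these results by the Poincar\'e--Bendixson theorem.

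The hardest of these ingredients is the uniqueness of the limit cycle, which was conjectured in~\cite{LumChua1991} and proved in~\cite{Freire1998} by a case analysis over the spectra of the two modes. A shorter proof in~\cite{LlibreOrdonezPonce2013} uses Massera's method~\cite{Massera1954}, but does not cover a saddle mode. The simplest proof we know that does cover it is~\cite{CarmonaNovaes}. It starts from the integral characterization of Poincar\'e half-maps developed in~\cite{CarmonaIntegral}, regards their graphs as orbits of two cubic vector fields, and studies how these cross an auxiliary hyperbola. This gives uniqueness and stability. Existence, the homoclinic transition, and the region of attraction require further arguments.

We therefore ask: \emph{can one elementary property of the closed loop account for the whole classification?} We show that the monotonicity of a single scalar function does.

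Our proof has three parts. First, we show that on a passage through either zone, the ratio of exit speed to entry speed increases with the entry speed whenever the damping and the CBF margin have the same sign (Lemma~\ref{lem:arc}). The calculation takes a few lines and is the same for a focus and a saddle. Second, for underdamped nominal dynamics we multiply the ratios of the two zones. The product runs from $0$ to $\ahom/\alpha$, where $\alpha$ is the filter gain and $\ahom$ its transition value. This settles existence, uniqueness, and nonexistence of the periodic orbit together. Third, all other trajectories switch finitely often, so their limits follow from linear theory. Beyond basic facts on differential equations, we use only the implicit function and Jordan curve theorems. Remark~\ref{rem:credit} credits the ideas that we adapt.

% ================================================================== II
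\section{Background}\label{sec:background}

\subsection{Safety filter in normal form}

Take a controllable planar linear plant with one input, a stabilizing linear nominal controller, and an affine constraint of relative degree one that holds strictly at the origin. The theorem of~\cite{Kiss2026} is stated for the normal form of this system,
\begin{equation}\label{eq:plant}
    \dot q=v,\quad \dot v=-q-2\zeta v+u,\quad h=kq+v+d,
\end{equation}
with state $\bxi=(q,v)^\top$, dimensionless time $\tau$, and $\zeta,d>0$. The nominal input is $u=0$, and $\Az$ denotes the matrix of the nominal dynamics. The safe set is $\Cc=\{h\ge0\}$. For a gain $\alpha>0$ we have $\dot h+\alpha h=\eta+u$, where
\[
    \eta=(k\alpha-1)q+(k+\alpha-2\zeta)v+\alpha d
\]
is the nominal CBF margin. The filter applies the input of least magnitude for which $\dot h+\alpha h\ge0$, namely
\begin{equation}\label{eq:filter}
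    u=\max\{0,-\eta\}.
\end{equation}
The line $\Sigma=\{\eta=0\}$ divides the plane into the active zone $\{\eta<0\}$ and the inactive zone $\{\eta\ge0\}$. A \emph{switch} is a passage from one zone to the other. The closed loop is globally Lipschitz, so it defines a continuous flow for all $\tau\in\real$. Since $\dot h\ge-\alpha h$, the set $\Cc$ is forward invariant.

We write $G$ for the nominal impulse response, defined by $\ddot G+2\zeta\dot G+G=0$, $G(0)=0$, and $\dot G(0)=1$. It is positive on $(0,\infty)$ if $\zeta\ge1$, and on $(0,\pi/\od)$ if $\zeta<1$, where $\od=\sqrt{1-\zeta^2}$.

\subsection{Equilibria and escaping trajectories}\label{sec:equilibria}

From now on the constraint is nonminimum phase, that is, $k<0$. Put $\mu=-k$ and $D(s)=s^2-2\zeta s+1$, and note that $D(k)>0$. Define affine coordinates $(p,r)$ by
\[
    q=d/\mu+p+r,\qquad v=\mu p-\alpha r .
\]
With $\eta^+=\max\{\eta,0\}$, substitution gives $h=-(\alpha+\mu)r$ and
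\begin{gather}
    \eta=-d/\mu-D(k)\,p-D(\alpha)\,r,\label{eq:eta}\\
    \dot p=\mu p+\frac{\eta^+}{\alpha+\mu},\qquad
    \dot r=-\alpha r-\frac{\eta^+}{\alpha+\mu}.\label{eq:pr}
\end{gather}
The point $\xis$ with $p=r=0$ is thus a saddle in the active zone. Its stable manifold $\Ws$ is the set of states that converge to it. The origin $\bxi=\mathbf 0$ is interior to the inactive zone and hence asymptotically stable. Its region of attraction $\Bz$ is open and connected, and $\Bz\cap\Cc$ is called the \emph{safe recoverable set}.

Let $\Ec$ be the open set of states whose forward trajectory meets $\{p>0\}$. These trajectories stay in $\{p>0\}$ and diverge, because $\dot p\ge\mu p$. The sets $\Bz$, $\Ws$, and $\Ec$ are therefore disjoint. They and their closures are invariant in both directions of time.

A trajectory that is eventually inactive converges to the origin. One that is eventually active satisfies $p=p_0e^{\mu\tau}$ and $r=r_0e^{-\alpha\tau}$ for large $\tau$. Here $p_0\ge0$, since otherwise $\eta\to+\infty$ by~\eqref{eq:eta}. Hence a trajectory with finitely many switches in forward time is of one of three types:
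\begin{itemize}
\item[(T1)] it is eventually inactive and lies in $\Bz$;
\item[(T2)] it is eventually active with $p=0$ and lies in $\Ws$;
\item[(T3)] it is eventually active, lies in $\Ec$, and has $h\to0$.
\end{itemize}
Every trajectory in $\Ws$ is eventually active, so it is of type (T2) and meets $\{p=0\}\subset\overline{\Ec}$. By invariance,
\begin{equation}\label{eq:closure}
    \Ws\subset\overline{\Ec}.
\end{equation}

% ================================================================== III
\section{Main results}\label{sec:results}

The main task left by Section~\ref{sec:background} is to find the trajectories that switch forever. We first study one passage between switches and then prove the classification.

\subsection{The margin between two switches}

Let $w=\eta/(\alpha d)$. In the inactive zone, $w-1$ is a linear function of a nominal solution. In the active zone, $w+1/(\alpha\mu)$ is a combination of $e^{\mu\tau}$ and $e^{-\alpha\tau}$. Therefore
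\begin{equation}\label{eq:w}
    \ddot w+a\dot w+bw=1,
\end{equation}
where
\[
    (a,b)=\begin{cases}(2\zeta,\ 1)&\text{in the inactive zone},\\
    (\alpha-\mu,\ -\alpha\mu)&\text{in the active zone}.\end{cases}
\]
At a point with $w=\dot w=0$, the nominal solution has $\ddot w=1$. It is then inactive at all nearby times and coincides there with the closed-loop solution. So the zeros of $w$ are isolated, and $\dot w\ne0$ at every switch.

For fixed $a,b\in\real$, an \emph{arc} is a solution of~\eqref{eq:w} on an interval $[0,T]$ that vanishes exactly at the two endpoints. Its \emph{entry speed} is $y_0=|\dot w(0)|$ and its \emph{exit speed} is $y_1=|\dot w(T)|$.

\begin{lemma}\longthmtitle{Entry and exit speeds}\label{lem:arc}
Every arc satisfies
\begin{equation}\label{eq:energy}
    y_0^2-y_1^2=2a\int_0^T\dot w^2\,d\tau .
\end{equation}
An arc with $y_0,y_1>0$ persists under small changes of either speed, and each speed is a smooth, strictly increasing function of the other. If moreover $aw>0$ on $(0,T)$, then
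\begin{equation}\label{eq:key}
    \frac{d\log y_1}{d\log y_0}>1 .
\end{equation}
\end{lemma}
\begin{proof}
Along solutions of~\eqref{eq:w},
\begin{align}
    \tfrac{d}{d\tau}\bigl[\dot w^2+bw^2-2w\bigr]&=-2a\dot w^2,\notag\\
    \tfrac{d}{d\tau}\bigl[e^{a\tau}(\dot w^2+aw\dot w+bw^2-2w)\bigr]&=-e^{a\tau}aw.\label{eq:dulac}
\end{align}
Integrate over $[0,T]$. The first identity gives~\eqref{eq:energy}, and the second gives $e^{aT}y_1^2<y_0^2$ when $aw>0$.

If $y_0,y_1>0$, both zeros are simple. By the implicit function theorem, the arc persists and $T$ depends smoothly on $\sigma=\dot w(0)$. The functions $\phi=\partial w/\partial\sigma$ and $\dot w$ solve the homogeneous equation, so their Wronskian is $\dot\phi\dot w-\phi\ddot w=\sigma e^{-a\tau}$. Since $dT/d\sigma=-\phi(T)/\dot w(T)$,
\[
    \frac{d\,\dot w(T)}{d\sigma}
    =\dot\phi(T)-\frac{\phi(T)\ddot w(T)}{\dot w(T)}
    =\frac{\sigma e^{-aT}}{\dot w(T)} .
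\]
Thus $d\log y_1/d\log y_0=y_0^2/(e^{aT}y_1^2)$. This is always positive, and it exceeds $1$ when $aw>0$.
\end{proof}

\begin{remark}\longthmtitle{Origin of the ingredients}\label{rem:credit}
Equation~\eqref{eq:w} is the standard Li\'enard form of a continuous piecewise linear system~\cite{Carmona2002}, and maps between crossing speeds go back to~\cite{Andronov}. The derivative formula for such a map is classical, and the sign of $y_0-y_1$ appears in~\cite[Prop.~5]{CarmonaProperties}. The quadratic expression in~\eqref{eq:dulac} is the function that Gasull and Giacomini use in the Bendixson--Dulac criterion for Li\'enard equations~\cite[proof of Thm.~3.4]{GasullGiacomini}; see~\cite{CruzTorregrosa} for a piecewise version of that criterion. Here we integrate it over one arc to compare the speed map with a scaling, in the spirit of~\cite{Massera1954}.
\demo
\end{remark}

\subsection{Region of attraction for $k<0$}

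For $\zeta<1$, let $\theta(s)=\arctan\bigl((1-\zeta s)/(\od s)\bigr)\in(-\pi/2,\pi/2)$. The transition equation of~\cite{Kiss2026} is
\begin{equation}\label{eq:hom}
    \frac{\alpha^2D(k)}{k^2D(\alpha)}
    =\exp\Bigl(-\frac{2\zeta}{\od}\bigl(2\pi-\theta(\alpha)+\theta(k)\bigr)\Bigr).
\end{equation}
For $\zeta\ge1$, let $\lambda_1=-\zeta+\sqrt{\zeta^2-1}$ be the slow nominal pole. The following is~\cite[Thm.~2]{Kiss2026}. We include boundedness of the safe recoverable set for $\zeta\ge1$ and $\alpha<-\lambda_1$, which appears there in the proof but not in the statement.

\begin{theorem}\longthmtitle{Region of attraction for $k<0$}\label{thm:main}
Consider~\eqref{eq:plant}--\eqref{eq:filter} with $k<0$ and $\zeta,d,\alpha>0$. For $\zeta<1$, equation~\eqref{eq:hom} has exactly one positive root $\ahom$. It lies in $(0,-k)$ and separates three cases.
\begin{enumerate}
\item[(a)] For $\alpha<\ahom$, the closed loop has a unique periodic orbit $\gu$. This orbit is unstable, encloses the origin and not the saddle, and has interior $\Bz$.
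\item[(b)] For $\alpha=\ahom$, it has no periodic orbit, and it has a homoclinic loop with interior $\Bz$.
\item[(c)] For $\alpha>\ahom$, it has neither a periodic orbit nor a homoclinic loop, $\Bz$ is the component of the origin in $\real^2\setminus\Ws$, and $\partial\Bz=\Ws$.
\end{enumerate}
For $\zeta\ge1$, the conclusions of (c) hold for all $\alpha>0$. The set $\Bz\cap\Cc$ is unbounded if and only if $\zeta\ge1$ and $\alpha\ge-\lambda_1$. In all cases, trajectories outside $\overline{\Bz}\cup\Ws$ satisfy $\|\bxi\|\to\infty$ and $h\to0$, and those that start in $\Cc$ stay in $\Cc$.
\end{theorem}

\begin{proof}
The first three steps assume $\zeta<1$.

\emph{Underdamped case: the two speed maps.} On $\Sigma$, equations~\eqref{eq:eta} and~\eqref{eq:pr} give
\begin{equation}\label{eq:sigma}
    \dot w=-\frac1\mu-\frac{(\alpha+\mu)D(k)}{\alpha d}\,p .
\end{equation}
Since $D(\alpha)>0$, the variable $p$ is a coordinate on $\Sigma$. Hence each real value of $\dot w$ occurs at exactly one point of $\Sigma$.

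A trajectory that enters the active zone at speed $y>0$ follows
\[
    w=-\frac1{\alpha\mu}+\frac{(1/\mu-y)e^{\mu\tau}+(1/\alpha+y)e^{-\alpha\tau}}{\alpha+\mu}
\]
while it remains there. If $y\ge1/\mu$, this function decreases, and the trajectory stays active forever. If $y<1/\mu$, it is strictly convex and tends to $+\infty$, so the trajectory leaves at some speed $F(y)>0$. Reversing time exchanges $\alpha$ and $\mu$ in the active equation~\eqref{eq:w}, so the exit speeds that occur are exactly those in $(0,1/\alpha)$. By Lemma~\ref{lem:arc}, $F$ extends to an increasing homeomorphism from $[0,1/\mu]$ onto $[0,1/\alpha]$.

We follow the inactive zone backward in time. The nominal solution with $w(0)=0$ and $\dot w(0)=-y<0$ has $w(-2\pi/\od)=1-e^{2\pi\zeta/\od}<0$. Hence every $y>0$ is the exit speed of a unique inactive arc, whose duration is $T<2\pi/\od$. Let $M(y)$ be its entry speed. At the maximum of the arc, \eqref{eq:w} gives $w\ge1$. So $\int_0^T\dot w^2\,d\tau\ge1/T$ by the Cauchy--Schwarz inequality, and~\eqref{eq:energy} yields
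\begin{equation}\label{eq:M}
    M(y)^2>y^2+2\zeta\od/\pi .
\end{equation}
By Lemma~\ref{lem:arc}, $M$ is continuous and strictly increasing. It extends continuously to $y=0$, with $M(0)>0$.

\emph{Transition gain.} Define
\[
    \ahom:=1/M(1/\mu),
\]
which lies in $(0,\mu)$ by~\eqref{eq:M}. We check that it solves~\eqref{eq:hom}. In the inactive zone, $Z=\od(1-w)+i(\dot w+\zeta(w-1))$ satisfies $\dot Z=(-\zeta+i\od)Z$. At $w=0$ and $\dot w=1/s$, we have $|Z|^2=D(s)/s^2$ and $\arg Z=\theta(s)$. The inactive arc with exit speed $1/\mu$ runs from $s=\ahom$ to $s=k$. Since $\theta(k)<\theta(\ahom)$ and $0<\od T<2\pi$, comparing arguments gives $\od T=2\pi-\theta(\ahom)+\theta(k)$. Comparing moduli then gives~\eqref{eq:hom}. There is no other positive root: as noted in~\cite{Kiss2026}, the logarithm of the left side divided by the right side has derivative $2/(\alpha D(\alpha))>0$, which follows from $\theta'=-\od/D$.

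\emph{Periodic orbits.} Consider the continuous function
\[
    \rho=F/M\ \text{ on }[0,1/\mu],\qquad
    \rho(0)=0,\quad \rho(1/\mu)=\frac{\ahom}{\alpha}.
\]
If $\alpha\ge\mu$, then $F(y)\le y<M(y)$ by~\eqref{eq:energy} and~\eqref{eq:M}, so $\rho<1$. If $\alpha<\mu$, then $aw>0$ on the arcs of both zones. By~\eqref{eq:key}, both $F(y)/y$ and $y/M(y)$ are then strictly increasing, and so is their product $\rho$. Consequently, $\rho<1$ everywhere when $\alpha>\ahom$. When $\alpha\le\ahom$, the difference $\rho(y)-1$ has the sign of $y-y_*$ for some $y_*\in(0,1/\mu]$, and $y_*<1/\mu$ exactly when $\alpha<\ahom$. In that case the two arcs with $F(y_*)=M(y_*)$ form a periodic orbit $\gu$.

Now suppose that a trajectory switches infinitely often in forward time. It enters the active zone at successive speeds $s_n\in(0,1/\mu)$, which satisfy
\begin{equation}\label{eq:recursion}
    M(s_{n+1})=F(s_n)=\rho(s_n)M(s_n).
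\end{equation}
Since $F$ and $M$ increase, the sequence is monotone, and $\rho=1$ at its limit. Thus $\alpha\le\ahom$ and $s_n\to y_*$. But by~\eqref{eq:recursion}, $s_{n+1}-s_n$ has the sign of $s_n-y_*$, so $|s_n-y_*|$ cannot decrease. Hence $s_n=y_*$ for all $n$. It follows that $\alpha<\ahom$ and that the trajectory is $\gu$.

\emph{Critically damped and overdamped case.} For $\zeta\ge1$, a trajectory that enters the inactive zone at speed $y$ has $w(\tau)=yG(\tau)+\int_0^\tau G>0$ for all $\tau>0$. It never switches again.

We have now shown, for all $\zeta>0$, that every trajectory other than $\gu$ is of type (T1), (T2), or (T3). In particular, there is no other periodic orbit.

\emph{Homoclinic loops.} By~\eqref{eq:pr}, exactly two trajectories leave the saddle, both along $r=0$. The one with $p>0$ lies in $\Ec$. Let $\Gamma$ be the other. Until it reaches $\Sigma$, the quantity $w+1/(\alpha\mu)$ is a positive multiple of $e^{\mu\tau}$, so $\Gamma$ enters the inactive zone at speed $1/\alpha$.

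In case (b), this speed is $M(1/\mu)$. Then $\Gamma$ returns to $\Sigma$ at speed $1/\mu$, where $p=0$ by~\eqref{eq:sigma}, and stays active. It is therefore a homoclinic loop. In case (c), every entry of $\Gamma$ into the inactive zone has speed at most $1/\alpha<M(1/\mu)$. Any return to the active zone thus has speed below $1/\mu$ and is followed by an exit. So $\Gamma$ is of type (T1), as it also is for $\zeta\ge1$. In these two cases $\Gamma\subset\Bz$, and no homoclinic loop exists.

\emph{Region of attraction.} In cases (a) and (b), let $\gamma$ be the invariant Jordan curve $\gu$ or $\Gamma\cup\{\xis\}$, respectively. Its interior $\Omega$ is bounded and invariant, so it misses $\Ec$. Being open, it also misses $\Ws$ by~\eqref{eq:closure}. Hence $\Omega\subset\Bz$. Since $\Bz$ is connected and misses $\gamma$, we get $\Bz=\Omega$. In particular, $\gu$ encloses the origin and not the saddle. It is unstable because $\gu=\partial\Bz$.

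In case (c) and for $\zeta\ge1$, the set $\real^2\setminus\Ws$ is the disjoint union of the open sets $\Bz$ and $\Ec$. So the connected set $\Bz$ is one of its components, and $\partial\Bz\subset\Ws$. For the reverse inclusion, choose $\varepsilon>0$ such that the square $|p|,|r|\le\varepsilon$ lies in the active zone. For $0<\delta<\varepsilon$ and $|r_0|\le\varepsilon$, the trajectory from $(p,r)=(-\delta,r_0)$ passes through $(-\varepsilon,r_0(\delta/\varepsilon)^{\alpha/\mu})$. As $\delta\to0$, this point tends to $(-\varepsilon,0)\in\Gamma$, so it eventually lies in the open set $\Bz$. Hence $(0,r_0)\in\overline{\Bz}$. Every trajectory in $\Ws$ meets such a point, and invariance gives $\Ws\subset\partial\Bz$.

In all cases, a trajectory outside $\overline{\Bz}\cup\Ws$ differs from $\gu$ and must be of type (T3). It therefore diverges with $h\to0$. Safety follows from the forward invariance of $\Cc$.

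\emph{Safe recoverable set.} For $\zeta\ge1$ and $\alpha\ge-\lambda_1$, we use the slow ray $\bxi=-s(1,\lambda_1)^\top$, $s\ge0$, as in~\cite{Kiss2026}. On it,
\[
    h=d+s(\mu-\lambda_1),\quad
    \eta=\alpha d+s(\alpha+\lambda_1)(\mu-\lambda_1)
\]
are both positive. The motion along the ray is thus nominal, and the whole ray lies in $\Bz\cap\Cc$.

For the remaining parameters, take a trajectory starting in $\Bz\cap\Cc$. For $\tau\ge0$ it has $p\le0$, because it is not in $\Ec$, and $r\le0$, because it is safe. Hence
\[
    m:=d/\mu-q=|p|+|r|,
\]
and it suffices to bound $m(0)$. Let $q_{\rm nom}$ be the first component of $e^{\Az\tau}\bxi(0)$. Then $q=q_{\rm nom}+G*u$ with $u\ge0$, so
\begin{equation}\label{eq:compare}
    0\le m(\tau)\le d/\mu-q_{\rm nom}(\tau)
\end{equation}
whenever $G\ge0$ on $[0,\tau]$. For $\zeta<1$, take $\tau=\pi/\od$. Then $q_{\rm nom}(\tau)=-e^{-\pi\zeta/\od}q(0)$, and~\eqref{eq:compare} gives
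\[
    m(0)\le\bigl(1+e^{\pi\zeta/\od}\bigr)d/\mu .
\]
For $\zeta\ge1$ and $\alpha<-\lambda_1$, we have $\|e^{\Az\tau}\|=o(e^{-\alpha\tau})$, while $\|\bxi(0)\|$ is at most a constant times $1+m(0)$. We can thus fix $\tau$, independently of the trajectory, so that $|q_{\rm nom}(\tau)|\le\frac12e^{-\alpha\tau}(1+m(0))$. Also $\dot m=\mu|p|-\alpha|r|\ge-\alpha m$, so $m(\tau)\ge e^{-\alpha\tau}m(0)$. Now~\eqref{eq:compare} gives $m(0)\le1+2e^{\alpha\tau}d/\mu$.
\end{proof}

\begin{remark}\longthmtitle{Comparison with earlier proofs}
The argument of~\cite{CarmonaNovaes} compares the slopes of the two half-maps where their graphs meet, and needs an auxiliary curve to find the sign of the difference. Inequality~\eqref{eq:key} treats each zone separately and, for $\zeta<1$ and $\alpha<-k$, holds on every arc with positive speeds. This is why it also decides existence, and why no stability analysis of the homoclinic loop is needed. In case (a) it gives the multiplier $F'(y_*)/M'(y_*)>1$, which recovers the hyperbolicity of $\gu$ known from~\cite{CarmonaNovaes}.
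\demo
\end{remark}

% ================================================================== IV
\section{Example: vehicle sideslip protection}

For the vehicle at $30~{\rm m/s}$, the values reported in~\cite[Sec.~IV]{Kiss2026} are $\zeta\approx0.711$, $k\approx-5.13$, and $\ahom\approx0.0182$, with dimensionless gain $\alpha\approx0.234$. The ratio $\rho$ therefore increases from $0$ only to about $0.08$, and case (c) applies.

The proof also gives a test at the instant the filter engages. In case (c), the argument used for $\Gamma$ applies to any trajectory that enters the active zone at a speed below $1/\mu$, whereas any other entering trajectory stays active. The vehicle thus recovers if and only if, at that instant,
\[
    |\dot\eta|<\alpha d/|k|\approx0.046\,d
\]
in dimensionless time.

% ================================================================== V
\section{Conclusion}

We gave a self-contained proof of the classification in~\cite[Thm.~2]{Kiss2026} for a stable planar loop with a nonminimum-phase affine constraint. For underdamped nominal dynamics, one ratio of crossing speeds determines whether a periodic orbit exists and shows that no other trajectory switches forever. The region of attraction then follows from the linear behavior of the two modes and from connectedness. The argument relies on the crossing speed being a coordinate on the switching set, so it does not extend directly to higher dimensions.

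\end{document}
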